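\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE The Exact Cost of Markov Dependence\\ in High-dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression theory usually accounts for dependent observations by discounting the sample size, in error bounds that hold up to unspecified constants. Fan, Guo and Jiang did so for Huber regression on a Markov chain with spectral gap $1-\gamma$, and conjectured that $(1-\gamma)/(1+\gamma)$ is the sharp discount. We find the exact discount when the dimensionality $d$ is proportional to the sample size $n$. Our main theorem turns the Marchenko--Pastur and Bai--Yin laws into sharp inequalities that hold for every Markov chain with a given spectral gap. The chain that either stays put or restarts independently attains equality. As a consequence, if $d/n\to\phi<1-\gamma$, the minimax risk under errors with variance at most one converges to the root $R$ of
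$$(1-\gamma)^2\sum_{l\ge1}\gamma^{l-1}\frac{lR}{1+lR}=\phi .$$
The exact discount thus decreases from $1$ to $1-\gamma$ as $\phi$ grows. For errors with infinite variance, Huber regression has bounded estimation error whenever $\phi<1-\gamma$, and no estimator does otherwise.
\end{abstract}

\section{Introduction}

Many data sets in economics, finance and neuroimaging are recorded over time and contain a number of variables comparable to the number of time points. Consecutive observations partly repeat each other, and the errors often have heavy tails. A basic question about regression on such data is how many independent observations the sample is worth.

For independent observations, the theory in the regime $d/n\to\phi$ is exact. The spectrum of the sample covariance matrix follows the law of \citet{mp}. If $\phi<1$, its smallest eigenvalue converges to $(1-\sqrt\phi)^2$ \citep{baiyin}, and the minimax risk of linear regression converges to $\phi/(1-\phi)$ times the error variance; see \citet{dicker} and \citet{mourtada}. The spectral results do not need independent coordinates \citep{baizhou,pajor,chafai}. The robust estimators of \citet{huber} have been analyzed with the same precision by \citet{elkaroui} and \citet{donoho}.

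For dependent observations, general results are much less precise. \citet*{fgj} extended the adaptive Huber regression of \citet*{szf} to covariates that are functions of a Markov chain with spectral gap $1-\gamma$. Their bounds for sparse regression are those of the independent case with $n$ multiplied by $(1-\gamma)/(1+\gamma)$. They conjectured that this factor is the sharp one for carrying the theory of high-dimensional linear regression over to Markov chains. Later work showed that, with conditionally centered errors, dependence need not affect the order of the risk after a burn-in period \citep{bresler,ziemann}. Matrix concentration inequalities for Markov chains \citep{garg,neeman} control the sample covariance matrix under a spectral gap alone, but they need $n\gtrsim d\log d$. None of these results identifies the risk, or the sample size at which estimation becomes possible, when $d$ is proportional to $n$.

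Exact risk formulas have been obtained for particular temporal structures, such as Gaussian or linearly dependent designs \citep{atanasov,moniri,lahiry}. A spectral gap allows far more. The state space may be arbitrary, the dynamics may be nonlinear and non-reversible, and the chain need not mix in total variation. Gaussian universality also fails in this class. We shall see two chains with the same Gaussian marginal law and the same autocovariances whose design matrices have different ranks. So there is no single limiting spectrum, and the exact question to ask is which chain is the worst.

This paper answers that question. Consider the chain that keeps its state with probability $\gamma$ and otherwise draws a new one independently. It is the comparison chain behind the scalar Hoeffding and Bernstein inequalities of \citet{leon}, \citet*{fjs} and \citet*{jsf}. We prove that, among all chains with spectral gap at least $1-\gamma$, it asymptotically minimizes the smallest eigenvalue of the sample covariance matrix and maximizes the trace of its resolvent. This yields the exact minimax risk of linear regression and a sharp threshold at $d=(1-\gamma)n$. We also show that Huber regression reaches the threshold when the errors have only $1+\delta$ moments. The conjectured factor turns out to be exact for the first-order deviation of the smallest eigenvalue as $\phi\to0$. For the risk and for the threshold it is too pessimistic.

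The proof has two main ingredients. The first is a barrier argument, which reduces the problem to expectations over short blocks of the chain. The barrier method is due to \citet*{bss}, and was developed for independent random vectors by \citet{sv} and \citet{chafai}. A Markov chain can treat different directions differently, so our barrier is a matrix, chosen by solving an equation of the matrix Dyson type. We bound each update by a polynomial in the past data, which lets a covariance inequality take the place of independence. The second ingredient is a sharp trace inequality within a block. As in \citet{garg}, it starts from the multivariate Golden--Thompson inequality of \citet*{sbt}.

Section \ref{sec2} describes the model and defines the limiting quantities. Section \ref{sec3} states the assumptions and three theorems. Section \ref{sec4} derives the main theorem from three propositions, and Section \ref{sec5} contains the remaining proofs. Section \ref{sec6} discusses what is left open.

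\section{Model and Methodology}\label{sec2}

We use the data model of \citet*{fgj}. One observes $(\bm x_i,y_i)\in\R^d\times\R$ with
$$y_i=\bm x_i^\T\bm\beta^\star+\varepsilon_i,\qquad \bm x_i=\bm f_i(Z_i),\qquad i=1,\dots,n.$$
Here $\{Z_i\}$ is an unobserved Markov chain, and the measurable maps $\bm f_i$ may change with $i$. Given the chain, the errors are independent and the law of $\varepsilon_i$ depends on $Z_i$ only. We do not assume that $\bm\beta^\star$ is sparse. Throughout, $n\to\infty$ and $d/n\to\phi\in(0,\infty)$.

The estimators of interest are the Huber estimators
$$\widehat{\bm\beta}_\tau\in\arg\min_{\bm\beta}\sum_{i=1}^n h_\tau(y_i-\bm x_i^\T\bm\beta),\qquad
h_\tau(w)=\begin{cases}w^2/2,&|w|\le\tau,\\ \tau|w|-\tau^2/2,&|w|>\tau.\end{cases}$$
The risk of the least squares estimator $\widehat{\bm\beta}_\infty$ is governed by $S=\sum_{i=1}^n\bm x_i\bm x_i^\T$.

Our benchmark is the \emph{sticky Gaussian design}. In it $\bm x_i=Z_i$ and $Z_1\sim N(\bm0,I_d)$. At each step the chain stays where it is with probability $\gamma$, and otherwise moves to a fresh $N(\bm0,I_d)$ vector. Each vector is repeated $L$ times, where
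$$\P(L=l)=(1-\gamma)\gamma^{l-1},\qquad l=1,2,\dots.$$
For $m>0$ define
\begin{equation}\label{defD}
D(m)=(1-\gamma)\,\E\frac{mL}{1+mL},\qquad \zeta(m)=\frac{D(m)-\phi}{m},\qquad \lambda_\star=\sup_{m>0}\zeta(m).
\end{equation}
We have $\zeta(0+)=-\infty$, $\zeta(\infty)=0$ and
$$m^2\zeta'(m)=\phi-(1-\gamma)\,\E\Big(\frac{mL}{1+mL}\Big)^2 .$$
The right-hand side decreases strictly from $\phi$ to $\phi-(1-\gamma)$. Hence $\zeta'>0$ exactly on an interval $(0,m_\star)$, which $\zeta$ maps onto $(-\infty,\lambda_\star)$. Let $m(z)$, $z<\lambda_\star$, denote the inverse map; it is the smallest positive solution of $\zeta(m)=z$. There are two cases.
\begin{itemize}
\item If $\phi<1-\gamma$, then $m_\star<\infty$ and $\lambda_\star>0$. We put $R=m(0)$, the unique root of $D(R)=\phi$.
\item If $\phi\ge1-\gamma$, then $m_\star=\infty$ and $\lambda_\star=0$. We put $R=\infty$.
\end{itemize}
In both cases $m(z)\uparrow R$ as $z\uparrow0$.

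We write $\Gamma=(1+\gamma)/(1-\gamma)$. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$, and $\preceq$ is the positive semidefinite order. The abbreviation w.h.p.\ means with probability tending to one.

\section{Assumptions and Theorems}\label{sec3}

The chain, its state space, the maps $\bm f_i$ and the error laws may all depend on $n$. The constants $\gamma,\kappa,\delta,v_\delta$ below do not. The first assumption is the only restriction on the dependence among the covariates.

\begin{assumption}[Spectral gap]\label{asm1}
The chain $\{Z_i\}$ is stationary on a standard Borel space, with invariant law $\pi$. Its Markov operator has norm at most $\gamma\in[0,1)$ on the mean-zero functions in $L_2(\pi)$.
\end{assumption}

The second assumption concerns one observation at a time.

\begin{assumption}[Marginal laws of covariates]\label{asm2}
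There are $\kappa\ge3$ and a sequence $\omega_n\to0$, with $\omega_n\ge\sqrt{2/d}$, such that $\E[\bm x_i\bm x_i^\T]=I$ and
\begin{equation}\label{moments}
\E(\bm u^\T\bm x_i)^4\le\kappa,\qquad \E|\bm x_i^\T A\bm x_i-\tr A|\le\omega_nd
\end{equation}
for all $i$, all unit vectors $\bm u$ and all matrices $0\preceq A\preceq I$.
\end{assumption}

Concentration of quadratic forms is the usual condition for the Marchenko--Pastur law with independent observations \citep{baizhou,pajor}. Assumption \ref{asm2} covers vectors with independent standardized coordinates and bounded fourth moments, as well as isotropic log-concave vectors. The lower bounds on $\kappa$ and $\omega_n$ only ensure that $N(\bm0,I)$ is admitted. A general nonsingular covariance matrix $\Sigma$ is handled by applying the results to $\Sigma^{-1/2}\bm x_i$ and measuring errors by $\|\Sigma^{1/2}(\widehat{\bm\beta}-\bm\beta^\star)\|_2$. The estimators $\widehat{\bm\beta}_\tau$ are equivariant, so $\Sigma$ need not be known.

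\begin{assumption}[Conditional moments of errors]\label{asm3}
For some $\delta>0$ and $v_\delta>0$, almost surely $\E[\varepsilon_i|Z_i]=0$ and $\E[|\varepsilon_i|^{1+\delta}|Z_i]\le v_\delta$ for all $i$.
\end{assumption}

The main result is the following.

\begin{theorem}[Marchenko--Pastur and Bai--Yin inequalities]\label{thm1}
\hfill
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions \ref{asm1}--\ref{asm2}, for every fixed $z<\lambda_\star$,
$$\lambda_{\min}(S/n)\ge\lambda_\star-o_p(1),\qquad \tr(S-nzI)^{-1}\le m(z)+o_p(1).$$
\item For the sticky Gaussian design, both relations hold with equality.
\end{enumerate}
\end{theorem}

For $\gamma=0$ and $\phi<1$, we recover the Bai--Yin edge $\lambda_\star=(1-\sqrt\phi)^2$, and $m(z)/\phi$ is the Stieltjes transform of the Marchenko--Pastur law. For $\gamma>0$ the largest eigenvalue admits no such bound, since the sticky design has runs of length of order $\log n$. Also, the worst case is not determined by second moments. The Gaussian autoregression with coefficient $\gamma$ has the same marginal law, spectral gap and autocovariances $\gamma^{|i-j|}I$ as the sticky design. Its matrix $S$ is invertible for every $d\le n$, while the sticky design has only about $(1-\gamma)n$ distinct rows.

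Theorem \ref{thm1} determines the minimax risk for errors with finite variance. Let $\mathcal P_n$ be the class of all models that satisfy Assumptions \ref{asm1}--\ref{asm3} with $\delta=1$, with $\bm\beta^\star\in\R^d$ arbitrary. The loss has to be capped, because with probability $\gamma^{n-1}$ the sticky chain never moves. The cap can be any constant.

\begin{theorem}[Exact minimax risk]\label{thm2}
For every $M>0$,
$$\lim_{n\to\infty}\ \inf_{\widehat{\bm\beta}}\ \sup_{\mathcal P_n}\ \E\min\{\|\widehat{\bm\beta}-\bm\beta^\star\|_2^2,M\}=\min\{v_1R,M\}.$$
If $\phi<1-\gamma$, least squares attains this limit, and uniformly over $\mathcal P_n$,
$$\E\big[\|\widehat{\bm\beta}_\infty-\bm\beta^\star\|_2^2\,\big|\,Z_1,\dots,Z_n\big]\le v_1R+o_p(1).$$
\end{theorem}

An independent sample of size $n_{\rm eff}>d$ has asymptotic minimax risk $v_1d/(n_{\rm eff}-d)$. Equating this with $v_1R$ gives the exact discount,
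\begin{equation}\label{neff}
\frac{n_{\rm eff}}{n}\to\frac{\phi(1+R)}{R}=(1-\gamma)\,\E\frac{L(1+R)}{1+LR}.
\end{equation}
For $\gamma>0$ it decreases from $1$ to $1-\gamma$ as $\phi$ increases from $0$ to $1-\gamma$. In particular it always exceeds $1/\Gamma=(1-\gamma)/(1+\gamma)$. The factor $\Gamma$ does appear when $\phi$ is small. Since $D(m)=m-\Gamma m^2+O(m^3)$,
$$\lambda_\star=1-2\sqrt{\Gamma\phi}+O(\phi),\qquad R=\phi+\Gamma\phi^2+O(\phi^3)\qquad(\phi\to0).$$
So to first order the smallest eigenvalue behaves as it does for $n/\Gamma$ independent observations, while the risk involves $\Gamma$ only at second order.

When $\delta<1$, least squares may have infinite risk. The last theorem shows that heavy tails do not move the threshold.

\begin{theorem}[Sharp threshold for Huber regression]\label{thm3}
\hfill
\begin{enumerate}[label=(\alph*)]
\item Let $\phi<1-\gamma$. Under Assumptions \ref{asm1}--\ref{asm2} there is $c_0=c_0(\phi,\gamma,\kappa)>0$ such that w.h.p.
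\begin{equation}\label{kashin}
\frac1n\sum_{i=1}^n|\bm x_i^\T\bm u|\ge c_0\|\bm u\|_2\qquad\text{for all }\bm u\in\R^d.
\end{equation}
If Assumption \ref{asm3} also holds, with any $\delta>0$, then w.h.p.
$$\|\widehat{\bm\beta}_\tau-\bm\beta^\star\|_2\le\big(3v_\delta^{1/(1+\delta)}+\tau/2\big)/c_0\qquad\text{for all }\tau>0.$$
\item Let $\phi\ge1-\gamma$. For the sticky Gaussian design with independent Gaussian errors of any fixed positive variance, and for every $M>0$,
$$\inf_{\widehat{\bm\beta}}\ \sup_{\bm\beta^\star}\ \P(\|\widehat{\bm\beta}-\bm\beta^\star\|_2>M)\to1.$$
\end{enumerate}
\end{theorem}

Inequality \eqref{kashin} is a Markov chain version of the theorem of \citet{kashin} on Euclidean sections of $\ell_1^n$, over the largest possible range of dimensions. The estimators in Theorems \ref{thm2} and \ref{thm3} use no knowledge of $\gamma$.

\section{Proof of Theorem \ref{thm1}}\label{sec4}

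We begin with a truncation. Replacing $\bm x_i$ by $\bm x_i1\{\|\bm x_i\|_2^2\le2d\}$ can only decrease $S$ and the left-hand side of \eqref{kashin}. By \eqref{moments}, $\P(\|\bm x_i\|_2^2>2d)\le\omega_n$, so the truncation removes at most $\sqrt{\kappa\omega_n}$ from $\E(\bm u^\T\bm x_i)^2$ for each unit vector $\bm u$. After $\omega_n$ is enlarged to $\omega_n+\sqrt{\kappa\omega_n}$, the truncated covariates satisfy \eqref{moments} and
\begin{equation}\label{trunc}
\|\bm x_i\|_2^2\le2d,\qquad(1-\omega_n)I\preceq\E[\bm x_i\bm x_i^\T]\preceq I.
\end{equation}
The three propositions below are stated under Assumption \ref{asm1}, \eqref{moments} and \eqref{trunc}.

Let $a=\lceil\log^2n\rceil$, $b=\lceil\log^3n\rceil$ and $J=\lfloor n/(a+b)\rfloor$. Cut the sample into $J$ consecutive segments of length $a+b$. The last $b$ observations of segment $j$ form \emph{block} $j$, and their covariates are the rows of the matrix $X_j\in\R^{b\times d}$. Note that $Jb/n\to1$. For a deterministic $d\times d$ matrix $B\succeq0$, define
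$$H_j(B)=X_j^\T(I+X_jBX_j^\T)^{-1}X_j,\qquad\Lambda(B)=\sum_{j=1}^J\E H_j(B).$$
The first proposition says that $\Lambda(B)-B^{-1}$ is essentially a lower barrier for $S$, whichever $B$ of the right size is used.

\begin{proposition}\label{prop1}
Let $B=B_n\succ0$ be deterministic with $\|B\|=O(1/n)$, and fix $\eta\in(0,1)$. Put $W=S+B^{-1}-\Lambda(B)+2\eta nI$. Then w.h.p.\ $W\succ0$ and $\tr W^{-1}\le\tr B+\eta$.
\end{proposition}

The second proposition is where the value of $\gamma$ enters. Part (i) is a sharp bound on an average over directions. Part (ii) is a weaker bound that holds in every direction.

\begin{proposition}\label{prop2}
Fix $m,K>0$. Uniformly over $0\preceq B\preceq(K/n)I$,
\begin{enumerate}[label=(\roman*)]
\item if $\tr B=m$, then $\tr[B\Lambda(B)]\ge n\{D(m)-o(1)\}$;
\item if $\tr B\le m$, then $\Lambda(B)\succeq n\{(1+\Gamma m)^{-1}-o(1)\}I$.
\end{enumerate}
\end{proposition}

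Together, these bounds allow us to choose $B$ so that the barrier is a multiple of the identity.

\begin{proposition}\label{prop3}
Fix $0<m<m_\star$ and $z<\zeta(m)$. For all large $n$ there is a deterministic $B\succ0$ with $\|B\|=O(1/n)$, $\tr B\le m$ and $\Lambda(B)-B^{-1}=nzI$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) Let $z<\lambda_\star$ and $m\in(m(z),m_\star)$. Take $\eta\in(0,1)$ with $z+2\eta<\zeta(m)$, and let $B$ be given by Proposition \ref{prop3} at the point $z+2\eta$. The matrix $W$ in Proposition \ref{prop1} is then $S-nzI$. So w.h.p.\ $S\succ nzI$ and $\tr(S-nzI)^{-1}\le m+\eta$. Letting $\eta\downarrow0$ and $m\downarrow m(z)$ gives the trace bound. Letting $z\uparrow\lambda_\star$ gives the eigenvalue bound.

(b) We use the following theorem \citep{mp,silverstein}. Let $\bm\xi_1,\dots,\bm\xi_N$ be independent $N(\bm0,I_d)$ vectors with $N/d\to c\in(0,\infty)$. Let the empirical law of the deterministic weights $t_1,\dots,t_N$ converge weakly to the law of a random variable $T$. Then the empirical spectral law of $d^{-1}\sum_kt_k\bm\xi_k\bm\xi_k^\T$ converges weakly in probability to a law $\mu$, and $s(z)=\int(t-z)^{-1}\mu(dt)$ satisfies $z=-1/s+c\,\E[T/(1+Ts)]$ in the upper half-plane.

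For the sticky design, $S=\sum_{k\le N}L_k\bm\xi_k\bm\xi_k^\T$, where the run lengths $L_k$ are independent of the $\bm\xi_k$. By the law of large numbers, $N/n\to1-\gamma$ and the empirical law of the $L_k$ converges to that of $L$. Conditionally on the run lengths, the theorem applies to $S/n$ with $c=(1-\gamma)/\phi$ and $T=\phi L$. Its equation reads $\zeta(\phi s(z))=z$.

Let $\ell$ be the left end of the support of $\mu$. By continuity the equation holds for real $z<\ell$, where $s(z)>0$. Therefore $\ell\le\lambda_\star$, and $\phi s(z)\ge m(z)$ for $z<\ell$. Weak convergence gives $\lambda_{\min}(S/n)\le\ell+o_p(1)$. With part (a), this forces $\ell=\lambda_\star$ and $\lambda_{\min}(S/n)\to\lambda_\star$ in probability. For $z<\lambda_\star$ it follows that $\tr(S-nzI)^{-1}\to\phi s(z)\ge m(z)$ in probability, and part (a) gives equality.
\end{proof}

\section{Other Technical Proofs}\label{sec5}

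Throughout this section $n$ is sufficiently large. We use two elementary facts repeatedly. First, let $s\le t$, let $\bm U$ be a function of $Z_1,\dots,Z_s$, and let $\bm V$ be a function of $Z_t,\dots,Z_n$, with values in the same Euclidean space. Then
\begin{equation}\label{cov}
|\E\langle\bm U,\bm V\rangle-\langle\E\bm U,\E\bm V\rangle|\le\gamma^{t-s}\big(\E\|\bm U\|_2^2\ \E\|\bm V\|_2^2\big)^{1/2}.
\end{equation}
Indeed, the Markov property lets us replace $\bm U$ and $\bm V$ by $\E[\bm U|Z_s]$ and $\E[\bm V|Z_t]$, and Assumption \ref{asm1} then applies to each coordinate. Second, for a deterministic symmetric matrix $A$ and any $s,t$,
\begin{equation}\label{nuc}
\{\E(\bm x_s^\T A\bm x_t)^2\}^{1/2}\le\sqrt\kappa\,\|A\|_*.
\end{equation}
This follows by diagonalizing $A$, since $\E[(\bm u^\T\bm x_s)^2(\bm u^\T\bm x_t)^2]\le\kappa$ for unit vectors $\bm u$.

\subsection{Proof of Proposition \ref{prop1}}

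Write $H_j=H_j(B)$ and $\bar H_j=\E H_j$, so that $0\preceq\bar H_j\preceq\E[X_j^\T X_j]\preceq bI$. We add the blocks one at a time and raise the barrier by slightly less than $\bar H_j$ at step $j$. The slack gives the resolvent a negative drift, which keeps it from rising much above its initial value $B$.

Let $\mathcal F_j$ be generated by the chain up to the end of block $j$, with $\mathcal F_0$ trivial. Consider a polynomial of bounded degree in the entries of $X_j$ and $H_j$, whose coefficients are $\mathcal F_{j-1}$-measurable and bounded by a fixed power of $n$. It has $n^{O(1)}$ monomials, each bounded by $n^{O(1)}$ because of \eqref{trunc}. By \eqref{cov}, replacing block $j$ with an independent copy changes its expectation by at most $n^{O(1)}\gamma^a=O(n^{-10})$. We refer to this as \emph{decoupling}.

\medskip\noindent\textbf{Step 1: potentials.} Let $A_+$ denote the positive part of a symmetric matrix $A$. Define deterministic functions of a symmetric matrix $G$ by
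$$V_0(G)=(\tr G-\tr B)_+^2,\qquad V_k(G)=\E\big\|[X_k(G-B)X_k^\T]_+\big\|_\F^2,\quad1\le k\le J.$$
Since $\|A_+\|_\F$ is the distance from $A$ to the negative semidefinite cone, we have $\|(A+E)_+\|_\F\le\|A_++E\|_\F$. By \eqref{nuc}, $\E\|X_k\Delta X_k^\T\|_\F^2\le\kappa b^2\|\Delta\|_*^2$ for symmetric $\Delta$. Thus, for $0\le k\le J$,
\begin{align}
V_k(G+\Delta)^{1/2}&\le V_k(G)^{1/2}+\sqrt\kappa\,b\|\Delta\|_*,\label{lip}\\
V_k(G+\Delta)&\le V_k(G)+\tr[C_k(G)\Delta]+\kappa b^2\|\Delta\|_*^2,\label{smooth}
\end{align}
where
$$C_0(G)=2(\tr G-\tr B)_+I,\qquad C_k(G)=2\,\E\big\{X_k^\T[X_k(G-B)X_k^\T]_+X_k\big\}.$$
These matrices satisfy $0\preceq C_k(G)\preceq n^3I$ whenever $\|G\|\le1$.

\medskip\noindent\textbf{Step 2: the recursion.} Let $G_0=B$. Call step $j$ \emph{active}, and put $\chi_j=1$, if
\begin{equation}\label{active}
\tr G_{j-1}^2\le n^{-2/3}\qquad\text{and}\qquad V_j(G_{j-1})\le\frac{\eta^2}{16\kappa}.
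\end{equation}
Otherwise put $\chi_j=0$. Define
$$T_j=\chi_j\bar H_j-\eta bI,\qquad F_j=(G_{j-1}^{-1}-T_j)^{-1},\qquad G_j=(F_j^{-1}+\chi_jX_j^\T X_j)^{-1}.$$
Then $\chi_j$, $T_j$ and $F_j$ are $\mathcal F_{j-1}$-measurable, and $\|T_j\|\le b$. We claim that for all $j\ge1$,
\begin{equation}\label{apriori}
0\prec G_j\preceq F_j,\qquad\tfrac23G_{j-1}\preceq F_j\preceq2G_{j-1},\qquad\tr G_j^2\le\tr F_j^2\le4n^{-2/3}.
\end{equation}
Suppose that $G_{j-1}\succ0$ and $\tr G_{j-1}^2\le4n^{-2/3}$, as is true for $j=1$. Then $bI\preceq G_{j-1}^{-1}/2$, which gives the first two relations. The third follows from \eqref{active} if step $j$ is active, and from $F_j\preceq G_{j-1}$ if it is not. This proves \eqref{apriori} by induction.

Let $\Delta_j=G_j-G_{j-1}$. The resolvent identity and the Woodbury formula give
\begin{equation}\label{identities}
F_j-G_{j-1}=F_jT_jG_{j-1},\qquad G_j-F_j=-\chi_jF_jX_j^\T(I+X_jF_jX_j^\T)^{-1}X_jF_j.
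\end{equation}
Hence $\|F_j-G_{j-1}\|_*\le4bn^{-2/3}$ and $\|G_j-F_j\|_*\le\tr(X_jF_j^2X_j^\T)$. The square of the last trace is a polynomial in $X_j$. By decoupling, \eqref{nuc} and \eqref{apriori},
\begin{equation}\label{size}
\E\|\Delta_j\|_*^2=O(b^2n^{-4/3}).
\end{equation}

\medskip\noindent\textbf{Step 3: the drift.} Iterating the first identity in \eqref{identities} gives
$$F_j-G_{j-1}=F_j(T_j-T_jG_{j-1}T_j)F_j\preceq F_jT_jF_j.$$
For the second identity, put $M_j=(I+X_jBX_j^\T)^{-1}$ and $N_j=I+X_jF_jX_j^\T$. Expanding $(N_j^{-1}-M_j)N_j(N_j^{-1}-M_j)\succeq0$ shows that
$$N_j^{-1}\succeq2M_j-M_jN_jM_j=M_j-M_jX_j(F_j-B)X_j^\T M_j.$$
Since $H_j=X_j^\T M_jX_j$, we obtain
\begin{equation}\label{major}
\Delta_j\preceq F_j\Big[-\eta bI+\chi_j\big\{\bar H_j-H_j+H_j(F_j-B)H_j\big\}\Big]F_j.
\end{equation}
The right-hand side is a polynomial in $H_j$, so it can be decoupled. For a deterministic symmetric $F$ and a unit vector $\bm u$, we have $\|M_jX_j\bm u\|_2\le\|X_j\bm u\|_2$, and therefore
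$$\E[\bm u^\T H_j(F-B)H_j\bm u]\le\E\Big\{\big\|[X_j(F-B)X_j^\T]_+\big\|_\F\,\|X_j\bm u\|_2^2\Big\}\le\sqrt\kappa\,b\,V_j(F)^{1/2}.$$
On an active step, \eqref{lip} and \eqref{active} give
$$V_j(F_j)^{1/2}\le\frac{\eta}{4\sqrt\kappa}+4\sqrt\kappa\,b^2n^{-2/3}\le\frac{\eta}{2\sqrt\kappa}.$$
So, when it is averaged over an independent copy of block $j$, the square bracket in \eqref{major} is at most $-(\eta b/2)I$, whether or not the step is active. Consequently, for every $\mathcal F_{j-1}$-measurable matrix $C$ with $0\preceq C\preceq n^3I$,
\begin{equation}\label{drift}
\E\tr(C\Delta_j)\le-\frac{\eta b}2\,\E\tr(CF_j^2)+O(n^{-10}).
\end{equation}

\medskip\noindent\textbf{Step 4: most steps are active.} Apply \eqref{drift} with $C=C_k(G_{j-1})$, and sum \eqref{smooth} over the steps. Since $V_k(G_0)=0$, the bound \eqref{size} yields
\begin{equation}\label{Vsmall}
\max_{0\le j,k\le J}\E V_k(G_j)=O(Jb^4n^{-4/3})=O(b^3n^{-1/3}).
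\end{equation}
Next apply \eqref{drift} with $C=I$ and sum over $j$. Since $\tr G_J\ge0$ and $\tr B=O(1)$,
$$\sum_{j=1}^J\E\tr G_{j-1}^2\le\frac94\sum_{j=1}^J\E\tr F_j^2=O(1/b).$$
Let $J_0$ be the number of inactive steps. Markov's inequality, applied to each condition in \eqref{active}, gives
$$\E J_0=O(n^{2/3}/b)+O(Jb^3n^{-1/3})=o(n/b).$$
Thus $bJ_0\le\eta n$ w.h.p. On this event,
$$0\prec G_J^{-1}=B^{-1}+\sum_{j=1}^J\chi_j(X_j^\T X_j-\bar H_j)+\eta bJI\preceq B^{-1}+S-\Lambda(B)+(bJ_0+\eta n)I\preceq W.$$
Finally, \eqref{Vsmall} with $k=0$ shows that $\tr G_J\le\tr B+\eta$ w.h.p. Since $W^{-1}\preceq G_J$, the proposition follows.\qed

\subsection{Proof of Proposition \ref{prop2}}

Part (i) rests on the following lemma, which is proved at the end of this subsection. Its main term is the value for a sticky chain whose successive runs point in orthogonal directions.

\begin{lemma}\label{lem1}
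Let Assumption \ref{asm1} hold. For $1\le t\le b$, let $Q_t$ be a function of $Z_t$ whose values are orthogonal projections of rank at most one. Suppose that $\P(Q_t=0)\le p$ and $\|\E Q_t\|_\F\le\mu$ for all $t$. Then for every $\theta>0$,
$$\frac1b\,\E\tr\Big\{I-\exp\Big(-\theta\sum_{t=1}^bQ_t\Big)\Big\}\ge(1-\gamma)\,\E(1-e^{-\theta L})-p-\frac{4b^3\mu}{1-\gamma}.$$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop2}]
Fix a block $j$, index its observations by $t=1,\dots,b$, and put $\bm w_t=B^{1/2}\bm x_t$. All error terms below are uniform in $j$, $t$ and $B$. By \eqref{moments},
\begin{equation}\label{norms}
\E\big|\|\bm w_t\|_2^2-\tr B\big|\le K\omega_nd/n=o(1).
\end{equation}

(i) Fix $0<m'<m$. Let $Q_t$ be the projection onto $\bm w_t$ if $\|\bm w_t\|_2^2\ge m'$, and let $Q_t=0$ otherwise. By \eqref{norms}, $\P(Q_t=0)=o(1)$. Also $m'Q_t\preceq\bm w_t\bm w_t^\T$, so $0\preceq\E Q_t\preceq B/m'$ and $\|\E Q_t\|_\F=O(n^{-1/2})$.

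The matrix $Y=\sum_t\bm w_t\bm w_t^\T$ has the same nonzero eigenvalues as $X_jBX_j^\T$, and $Y\succeq m'\sum_tQ_t$. Using $x/(1+x)=\int_0^\infty(1-e^{-\theta x})e^{-\theta}d\theta$ and the monotonicity of eigenvalues, we get
$$\tr[BH_j(B)]=\tr[Y(I+Y)^{-1}]\ge\int_0^\infty\tr\Big\{I-\exp\Big(-\theta m'\sum_tQ_t\Big)\Big\}e^{-\theta}d\theta.$$
By Lemma \ref{lem1}, the expectation is at least $b\{D(m')-o(1)\}$. Sum over $j$ and let $m'\uparrow m$.

(ii) Fix $m'>m$ and a unit vector $\bm u$. Define $\bm\xi\in\R^b$ by $\xi_t=(\bm u^\T\bm x_t)1\{\|\bm w_t\|_2^2\le m'\}$. By \eqref{trunc}, \eqref{norms} and the fourth moment bound, $\E\xi_t^2\ge1-o(1)$ uniformly in $\bm u$. For $A\succ0$ we have $\bm y^\T A^{-1}\bm y\ge2\bm v^\T\bm y-\bm v^\T A\bm v$. Take $\bm y=X_j\bm u$ and $\bm v=s\bm\xi$, with $s=(1+\Gamma m')^{-1}$. This gives
$$\bm u^\T H_j(B)\bm u\ge(2s-s^2)\|\bm\xi\|_2^2-s^2\Big\|\sum_t\xi_t\bm w_t\Big\|_2^2.$$
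By \eqref{trunc} and the Cauchy--Schwarz inequality, $\|\E[\xi_t\bm x_t]\|_2\le1$, so $\|\E[\xi_t\bm w_t]\|_2^2\le K/n$. The matrix $(\gamma^{|r-t|})_{r,t}$ has norm at most $\Gamma$. Hence \eqref{cov} gives
$$\E\Big\|\sum_t\xi_t\bm w_t\Big\|_2^2\le\frac{Kb^2}n+\Gamma\sum_t\E\|\xi_t\bm w_t\|_2^2\le\frac{Kb^2}n+\Gamma m'\,\E\|\bm\xi\|_2^2.$$
It follows that $\E[\bm u^\T H_j(B)\bm u]\ge s\,\E\|\bm\xi\|_2^2-Kb^2/n\ge b\{s-o(1)\}$. Sum over $j$ and let $m'\downarrow m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
Corollary 3.3 of \citet*{sbt}, for the Frobenius norm and combined with Jensen's inequality, states the following. There is a fixed probability density $\beta_0$ on $\R$ such that, for all Hermitian matrices $Y_1,\dots,Y_b$,
$$\tr\exp\Big(\sum_{t=1}^bY_t\Big)\le\int_\R\big\|e^{(1+\mathrm iu)Y_b/2}\cdots e^{(1+\mathrm iu)Y_1/2}\big\|_\F^2\,\beta_0(u)\,du.$$
Fix $u\in\R$, and put
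$$E_t=e^{-(1+\mathrm iu)\theta Q_t/2}=I-(1-e^{-(1+\mathrm iu)\theta/2})Q_t,\qquad A_t=I-(E_t\cdots E_1)(E_t\cdots E_1)^*.$$
It suffices to prove the stated lower bound for $b^{-1}\E\tr A_b$. Let $c=1-e^{-\theta}$ and $A_0=0$. Each $E_t$ is a contraction with $E_tE_t^*=E_t^*E_t=I-cQ_t$. Therefore
\begin{equation}\label{recA}
A_t=cQ_t+E_tA_{t-1}E_t^*,\qquad\tr A_t-\tr A_{t-1}=c\{\tr Q_t-\tr(Q_tA_{t-1})\}.
\end{equation}

We first bound the mean of $A_t$. Write $Q_r=\bm e_r\bm e_r^\T$, where $\bm e_r$ is a unit vector or zero. By \eqref{recA}, $A_t=c\sum_{s\le t}\bm v_s\bm v_s^*$ with $\bm v_s=E_t\cdots E_{s+1}\bm e_s$. Each factor $E_r$ acts on a vector of norm at most one, and adds to it a multiple of $\bm e_r$ with coefficient of modulus at most two. So $\bm v_s\bm v_s^*\preceq4b\sum_{r=1}^bQ_r$ by the Cauchy--Schwarz inequality. Thus $0\preceq A_t\preceq4b^2\sum_{r=1}^bQ_r$, and
$$\|\E A_t\|_\F\le\nu:=4b^3\mu.$$

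Now condition on the current state. Let
$$A_t^-=\E[A_{t-1}|Z_t],\qquad A_t^+=\E[A_t|Z_t]=cQ_t+E_tA_t^-E_t^*,\qquad q_t=\tr(Q_tA_t^-).$$
Decompose $A_t^-=q_tQ_t+A_t^\perp$, where $A_t^\perp$ is orthogonal to $Q_t$ in the Frobenius inner product. The map $A\mapsto E_tAE_t^*$ multiplies $Q_t$ by $1-c$, preserves orthogonality to $Q_t$, and does not increase the Frobenius norm. Hence, whatever the value of $u$,
\begin{equation}\label{gain}
\|A_t^+\|_\F^2\le\{c+(1-c)q_t\}^2+\|A_t^-\|_\F^2-q_t^2.
\end{equation}
By the Markov property, $A_{t+1}^-=\E[A_t^+|Z_{t+1}]$. This conditional expectation is the adjoint of the Markov operator, which also has norm at most $\gamma$ on mean-zero functions. So
\begin{equation}\label{loss}
\E\|A_{t+1}^-\|_\F^2\le\nu^2+\gamma^2\,\E\|A_t^+\|_\F^2.
\end{equation}
Let $\bar q^2=b^{-1}\sum_t\E q_t^2$ and $\bar g^2=b^{-1}\sum_t\E\|A_t^-\|_\F^2$, so that $0\le\bar q\le\bar g$. Combine \eqref{gain} and \eqref{loss}, average over $t$, and use $A_1^-=0$ and Minkowski's inequality. We obtain
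$$\bar g^2\le\nu^2+\gamma^2\{c+(1-c)\bar q\}^2+\gamma^2(\bar g^2-\bar q^2).$$
Since $\bar g^2-\gamma^2(\bar g^2-\bar q^2)\ge\bar q^2$, this implies $\bar q\le\nu+\gamma\{c+(1-c)\bar q\}$. Equivalently, $\bar q\le(\gamma c+\nu)/(1-\gamma+\gamma c)$. By \eqref{recA},
$$\frac1b\,\E\tr A_b\ge c(1-p-\bar q)\ge\frac{(1-\gamma)c}{1-\gamma+\gamma c}-p-\frac\nu{1-\gamma}.$$
The lemma follows because $\E(1-e^{-\theta L})=c/(1-\gamma+\gamma c)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop3}}

A trace bound alone would allow a few exceptional directions to produce eigenvalues below $\lambda_\star$. The next lemma shows that Proposition \ref{prop2}(ii) is strong enough to exclude them.

\begin{lemma}\label{lem2}
For all $m>0$, $D'(m)\le(1+\Gamma m)^{-1}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop3}]
Since $m<m_\star$, we have $D'(m)-\zeta(m)=m\zeta'(m)>0$. By Lemma \ref{lem2}, $z<(1+\Gamma m)^{-1}$. Put $K=2/\{(1+\Gamma m)^{-1}-z\}$, and consider the compact convex set
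$$\mathcal B=\{B:\ 0\preceq B\preceq(K/n)I,\ \tr B\le m\}.$$
By Proposition \ref{prop2}(ii), $\Lambda(B)-nzI\succeq(n/K)I$ on $\mathcal B$. So $\Psi(B)=\{\Lambda(B)-nzI\}^{-1}$ is continuous on $\mathcal B$, and $0\prec\Psi(B)\preceq(K/n)I$. The map
$$B\mapsto t(B)\Psi(B),\qquad t(B)=\min\{1,\ m/\tr\Psi(B)\},$$
is continuous from $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $B$. Suppose that $t(B)<1$. Then $\tr B=m$, and Proposition \ref{prop2}(i) gives
$$d>t(B)\,d=\tr[B\{\Lambda(B)-nzI\}]\ge n\{D(m)-zm-o(1)\}.$$
This is impossible for large $n$, because $z<\zeta(m)$ means $D(m)-zm>\phi$. Hence $t(B)=1$ and $B=\Psi(B)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Let $L'$ be an independent copy of $L$. Then $\P(L+L'-1=l)=(1-\gamma)\,l\,\P(L=l)$. By the inequality between arithmetic and geometric means,
$$D'(m)=(1-\gamma)\,\E\frac L{(1+mL)^2}=\E\frac1{\{1+m(L+L'-1)\}^2}\le\Big\{\E\frac1{1+m(2L-1)}\Big\}^2.$$
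For $s\ge0$ we have $\E e^{-s(2L-1)}=(\cosh s+\Gamma\sinh s)^{-1}\le(1+\Gamma s)^{-1}$. Thus
$$\E\frac1{1+m(2L-1)}=\int_0^\infty\E e^{-\theta m(2L-1)}e^{-\theta}d\theta\le\int_0^\infty\frac{e^{-\theta}\,d\theta}{1+\Gamma m\theta}=:q\le1.$$
Integration by parts and Jensen's inequality give
$$q^2\le q=1-\Gamma m\int_0^\infty\frac{e^{-\theta}\,d\theta}{(1+\Gamma m\theta)^2}\le1-\Gamma mq^2.$$
Therefore $D'(m)\le q^2\le(1+\Gamma m)^{-1}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm2} and \ref{thm3}(b)}

Let $\phi<1-\gamma$. By Theorem \ref{thm1}(a) with $z=0$, the matrix $S$ is invertible w.h.p., and
$$\E\big[\|\widehat{\bm\beta}_\infty-\bm\beta^\star\|_2^2\,\big|\,Z_1,\dots,Z_n\big]=\sum_{i=1}^n\E[\varepsilon_i^2|Z_i]\,\|S^{-1}\bm x_i\|_2^2\le v_1\tr S^{-1}\le v_1R+o_p(1).$$
This holds along every sequence of models from $\mathcal P_n$, hence uniformly. Jensen's inequality and bounded convergence give the upper bound in Theorem \ref{thm2}. If $\phi\ge1-\gamma$, that bound is trivial.

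For the lower bounds, take the sticky Gaussian design with independent $N(0,v)$ errors. Fix $\lambda>0$ and give $\bm\beta^\star$ the prior $N(\bm0,v(n\lambda)^{-1}I)$. The posterior is Gaussian with covariance matrix $v(S+n\lambda I)^{-1}$. Given the data, let $\bm g$ be a centered Gaussian vector with this covariance. Among balls of a given radius, a Gaussian law gives the largest mass to the one centered at its mean \citep{anderson}. So for every estimator and every $t>0$,
$$\P(\|\widehat{\bm\beta}-\bm\beta^\star\|_2^2>t)\ge\P(\|\bm g\|_2^2>t),$$
where the left-hand side is averaged over the prior. The conditional mean of $\|\bm g\|_2^2$ is $v\tr(S+n\lambda I)^{-1}$, and its conditional variance is at most $2v^2d/(n\lambda)^2\to0$. By Theorem \ref{thm1}(b), $\|\bm g\|_2^2\to v\,m(-\lambda)$ in probability. Recall that $m(-\lambda)\uparrow R$ as $\lambda\downarrow0$. Taking $v=v_1$ and integrating over $0<t<M$ gives the lower bound in Theorem \ref{thm2}. When $R=\infty$, taking $t=M^2$ gives Theorem \ref{thm3}(b).\qed

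\subsection{Proof of Theorem \ref{thm3}(a)}

We prove \eqref{kashin} for the truncated covariates. By Theorem \ref{thm1}, most of the sample already confines any violating direction to a set of small entropy. A short final stretch of the sample then rules out that set. The set depends on the past, and the main point is to remove this dependence with an exponentially small error.

We need the Bernstein inequality of \citet*[Theorem 1.1]{jsf}. Under Assumption \ref{asm1}, for centered functions $|\psi_t|\le1$ and $0\le\theta<(1-\gamma)/5$, it states that
$$\log\E\exp\Big\{\theta\sum_t\psi_t(Z_t)\Big\}\le\Big(e^\theta-1-\theta+\frac{\gamma\theta^2}{1-\gamma-5\theta}\Big)\sum_t\E\psi_t^2(Z_t).$$
Put $\theta_0=(1-\gamma)/10$. At $\theta=\theta_0$ the factor in parentheses is at most $\theta_0/5$. So if $N=\sum_t\varphi_t(Z_t)$ with $0\le\varphi_t\le1$, then
\begin{equation}\label{bern}
\E e^{\theta_0N}\le e^{2\theta_0\E N},\qquad\E e^{-\theta_0N}\le e^{-\theta_0\E N/2}.
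\end{equation}
We also need the following upper bound, which is proved at the end of this subsection.

\begin{lemma}\label{lem3}
Let $\mathcal T$ be a set of $k\le d$ consecutive indices. There is $C=C(\gamma,\kappa)$ such that w.h.p.
$$\sup_{\|\bm u\|_2\le1}\sum_{t\in\mathcal T}|\bm x_t^\T\bm u|\le C\sqrt d\,(\sqrt k+\log n).$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm3}(a)]
Choose $\epsilon>0$ with $\phi<(1-2\epsilon)(1-\gamma)$. Let $X_0$ be the matrix formed by the first $n_0=\lfloor(1-2\epsilon)n\rfloor$ covariate vectors. Theorem \ref{thm1}(a) was proved for truncated covariates. So there is $c_1>0$ such that w.h.p.
\begin{equation}\label{first}
\|X_0\bm u\|_2\ge c_1\sqrt n\,\|\bm u\|_2\qquad\text{for all }\bm u.
\end{equation}
Let $\mathcal T$ consist of the last $k=\lfloor\rho n\rfloor$ indices, where $0<\rho\le\min\{\epsilon,\phi/2\}$ is chosen below. It lies at distance at least $\epsilon n$ from the first $n_0$ indices. By Lemma \ref{lem3}, there is $C_1$, not depending on $\rho$, such that the event
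$$\mathcal E=\Big\{\sup_{\|\bm u\|_2\le1}\sum_{t\in\mathcal T}|\bm x_t^\T\bm u|\le C_1\sqrt\rho\,n\Big\}$$
holds w.h.p.

\medskip\noindent\textbf{Step 1: one direction.} Define
$$\Phi(\bm u)=\prod_{t\in\mathcal T}\frac{3+\cos(\bm x_t^\T\bm u/\sqrt\kappa)}4\ \ge\ \exp\Big(-\frac12\sum_{t\in\mathcal T}|\bm x_t^\T\bm u|\Big).$$
The inequality holds because $\log(3+\cos x)$ is $(1/2)$-Lipschitz. Let $\bm u$ be a fixed unit vector. By $1-\cos x\ge x^2/2-x^4/24$, \eqref{moments} and \eqref{trunc}, each factor of $\Phi(\bm u)$ has mean at most $1-1/(16\kappa)$. Using $1-x\le e^{-\theta_0x}$ and \eqref{bern}, we get $\E\Phi(\bm u)\le e^{-c_2k}$ with $c_2=\theta_0/(32\kappa)$.

Now let $\bm U$ be a unit vector that is a function of $Z_1,\dots,Z_{n_0}$. Let $\sigma_t$ be independent auxiliary variables, equal to $0,1,-1$ with probabilities $3/4,1/8,1/8$. Put $\bm w_\sigma=\kappa^{-1/2}\sum_{t\in\mathcal T}\sigma_t\bm x_t$. Then
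$$\Phi(\bm U)=\E_\sigma\cos(\bm w_\sigma^\T\bm U)=\E_\sigma\sum_{l\text{ even}}\frac{(-1)^{l/2}}{l!}\big\langle\bm U^{\otimes l},\bm w_\sigma^{\otimes l}\big\rangle.$$
The event $\mathcal E$ depends only on $\{Z_t:t\in\mathcal T\}$, and on it $\|\bm w_\sigma\|_2\le C_1\sqrt\rho\,n$ for every $\sigma$. Apply \eqref{cov} to $\bm U^{\otimes l}$ and $1_{\mathcal E}\bm w_\sigma^{\otimes l}$, and sum over $l$. This compares $\bm U$ with an independent copy of itself and gives
$$\E[1_{\mathcal E}\Phi(\bm U)]\le e^{-c_2k}+\gamma^{\epsilon n}e^{C_1\sqrt\rho\,n}.$$
Fix $\rho$ so small that $\gamma^\epsilon e^{C_1\sqrt\rho}\le e^{-c_2\rho}$. Markov's inequality then yields
\begin{equation}\label{one}
\P\Big(\mathcal E,\ \sum_{t\in\mathcal T}|\bm x_t^\T\bm U|\le c_2k\Big)\le2e^{-c_2k/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: all directions.} Let $X_0^\dagger$ be the pseudoinverse of $X_0$, and let $0<\alpha<\min\{c_1,1\}$ be a small constant. For each $\mathcal I\subset\{1,\dots,n_0\}$ of size $\lfloor\alpha n\rfloor$, let $\mathcal W_{\mathcal I}$ be the image under $X_0^\dagger$ of the vectors supported on $\mathcal I$. Choose an $\alpha$-net of the unit sphere of each $\mathcal W_{\mathcal I}$, measurably in $X_0$ and with at most $(3/\alpha)^{\alpha n}$ points. The union $\mathcal N$ of these nets has at most $(3e/\alpha^2)^{\alpha n}$ points, which is at most $e^{c_2k/4}$ if $\alpha$ is small. By \eqref{one} and a union bound, w.h.p.\ \eqref{first} and $\mathcal E$ hold, and $\sum_{t\in\mathcal T}|\bm x_t^\T\bm U|>c_2k$ for all $\bm U\in\mathcal N$.

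On this event, suppose that a unit vector $\bm u$ has $\sum_{i=1}^n|\bm x_i^\T\bm u|\le\alpha^2n$. At most $\alpha n$ entries of $X_0\bm u$ exceed $\alpha$ in absolute value, so their indices lie in some $\mathcal I$. The entries outside $\mathcal I$ have squared Euclidean norm at most $\alpha^3n\le\alpha^2n$. By \eqref{first}, $\bm u=X_0^\dagger X_0\bm u$ is within $\alpha/c_1$ of $\mathcal W_{\mathcal I}$. It is therefore within $(1+2/c_1)\alpha$ of some $\bm U\in\mathcal N$. Consequently,
$$c_2k<\sum_{t\in\mathcal T}|\bm x_t^\T\bm U|\le\alpha^2n+C_1\sqrt\rho\,n\,(1+2/c_1)\alpha.$$
This is false if $\alpha$ is small enough in terms of $\phi,\gamma,\kappa$. So \eqref{kashin} holds with $c_0=\alpha^2$.

\medskip\noindent\textbf{Step 3: the estimator.} Return to the original covariates. We have $\tau|w|-\tau^2/2\le h_\tau(w)\le\tau|w|$. Comparing the objective at $\widehat{\bm\beta}_\tau$ and at $\bm\beta^\star$ gives $\sum_i|y_i-\bm x_i^\T\widehat{\bm\beta}_\tau|\le\sum_i|\varepsilon_i|+n\tau/2$. By \eqref{kashin} and the triangle inequality,
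$$c_0\|\widehat{\bm\beta}_\tau-\bm\beta^\star\|_2\le\frac2n\sum_{i=1}^n|\varepsilon_i|+\frac\tau2.$$
Given the chain, the $|\varepsilon_i|$ are independent with uniformly bounded $(1+\delta)$-moments. The weak law of large numbers gives $n^{-1}\sum_i|\varepsilon_i|\le v_\delta^{1/(1+\delta)}+o_p(1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}]
We use Gaussian smoothing, in the manner of \citet{audibert} and \citet{oliveira}. Fix $r\ge r_0:=\sqrt{d/k}$, and let $N_r(\bm w)$ be the number of $t\in\mathcal T$ with $|\bm x_t^\T\bm w|\ge r$. Then $\E N_r(\bm w)\le\kappa k\|\bm w\|_2^4/r^4$. By \eqref{bern}, the random function
$$\psi(\bm w)=\theta_0N_r(\bm w)-2\theta_0\kappa k\|\bm w\|_2^4/r^4$$
satisfies $\E e^{\psi(\bm w)}\le1$. Let $s=(dr^4/k)^{1/6}\ge1$ and $\mu_{\bm u}=N(\bm u,s^2I/d)$. With probability at least $1-n^{-2}$ we have $\int e^\psi d\mu_{\bm0}\le n^2$. On this event, the variational formula for relative entropy gives, for all $\|\bm u\|_2\le1$,
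$$\int\psi\,d\mu_{\bm u}\le\mathrm{KL}(\mu_{\bm u}\|\mu_{\bm0})+\log\int e^\psi d\mu_{\bm0}\le\frac d{2s^2}+2\log n.$$
By symmetry of the Gaussian law, $\int N_r\,d\mu_{\bm u}\ge N_r(\bm u)/2$. Also $\int\|\bm w\|_2^4\,\mu_{\bm u}(d\bm w)\le32s^4$. Hence, for some $C'=C'(\gamma,\kappa)$,
$$\sup_{\|\bm u\|_2\le1}N_r(\bm u)\le C'\big(k^{1/3}d^{2/3}r^{-4/3}+\log n\big).$$
W.h.p.\ this holds for all the $O(\log n)$ values $r_l=2^lr_0\le\sqrt{2d}$, $l\ge0$. Since $|\bm x_t^\T\bm u|\le\sqrt{2d}$ by \eqref{trunc}, summing two geometric series gives
\[
\sum_{t\in\mathcal T}|\bm x_t^\T\bm u|\le kr_0+\sum_l2r_lN_{r_l}(\bm u)\le C\big(\sqrt{kd}+\sqrt d\log n\big).\qedhere
\]
\end{proof}

\section{Discussion}\label{sec6}

When $d$ is proportional to $n$, the spectral gap determines the worst-case behavior of linear regression exactly. Among all Markov chains with a given gap, none is asymptotically worse than the one that simply repeats observations. The cost of dependence is not a single factor. A sample of size $n$ is worth almost $n$ independent observations when $d/n$ is small, and $(1-\gamma)n$ at the threshold, with \eqref{neff} describing the range in between. The factor $(1-\gamma)/(1+\gamma)$ of \citet*{fgj} is the worst-case discount for the variance of a sample average, and it governs the smallest eigenvalue to first order as $d/n\to0$.

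Several questions remain. We have examined the conjecture of \citet*{fgj} in the proportional regime, where its constant can be seen, and not in the sparse regime of their theorem. It would be interesting to know the worst-case phase transition of $\ell_1$-regularized regression under a spectral gap. For errors with infinite variance, Theorem \ref{thm3} gives the exact threshold but not the exact risk below it. We have also kept $\gamma$ fixed. Finally, Proposition \ref{prop1} uses the dependence structure only through the covariance inequality \eqref{cov} at long lags. Sharp results for other classes of time series therefore reduce largely to finding the counterpart of Proposition \ref{prop2} within a short block.

\end{document}
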